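# Beyond Non-Obvious Manipulability: The Price of Bayesian Truthfulness in Additively Separable Hedonic Games with Scores $\{-x,0,1\}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider additively separable hedonic games with $n$ agents and scores in $\{-x,0,1\}$. Ferraioli, Fomenko, and Varricchio showed that, for wide ranges of $x$, a welfare-maximizing mechanism can be truthful for agents who compare only best and worst cases. We determine how much welfare is lost when agents compare expected utilities instead. Mechanisms may randomize but use no payments. Types are drawn independently from a known prior whose expected optimum is at least $1$, and $n$ is large.

For $24/n^2\le x\le 1/2$, the best approximation ratio, in the worst case over priors, is $1+\Theta(xn)$. It is attained by a polynomial-time strategyproof mechanism. For $x\ge 1/2$, the best ratio is $n/x+\sqrt n$ up to polylogarithmic factors. Here the upper bound uses a Bayesian incentive compatible mechanism that depends on the prior and has unrestricted running time.

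All the lower bounds are unconditional and also hold for randomized strategyproof mechanisms. In particular, for $x\ge 2n-3$, where non-obvious manipulability costs nothing, strategyproofness costs a factor $\Omega(\sqrt n/\log n)$.

## 1 Introduction

In *Hedonic Games* (Drèze and Greenberg, 1980), agents are partitioned into coalitions, and each agent cares only about the members of her own. When preferences are private, a designer who wants a partition of high social welfare must also give the agents a reason to report them correctly.

The classical requirement is *strategyproofness* (SP): a lie never helps, whatever the others declare. In *Additively Separable Hedonic Games* (ASHGs) with scores in $[-1,1]$, it rules out any bounded approximation of the optimum (Flammini, Monaco, and Zhang, 2017). For scores in $\{-1,0,1\}$, the same work gives lower bounds of $n-2$ for deterministic mechanisms and $2-\varepsilon$ for randomized ones. Constant ratios are possible for scores in $\{-1/n,1\}$ using randomization, and for scores in $\{-n,1\}$ using exponential time (Flammini, Kodric, and Varricchio, 2022).

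*Non-obvious manipulability* (NOM) asks only that a lie improve neither the best nor the worst case of an agent (Troyan and Morrill, 2020). It has been applied to friends appreciation preferences (Flammini, Fomenko, and Varricchio, 2025) and to group activity selection (Fomenko and Varricchio, 2026). The work closest to ours is that of Ferraioli, Fomenko, and Varricchio (2025), who introduced the *general duplex* scores $\{-x,0,1\}$. They give optimal NOM mechanisms for $x$ between about $1/n$ and $1$, and for $x\ge 2n-3$. For $x$ below about $2/n^2$, their optimal mechanism is even SP.

Can the SP range be extended at a small loss of welfare? And, as those authors ask, what happens if agents aggregate the possible declarations of the others in a different way? The standard alternative is to take an expectation under a prior, which leads to *Bayesian incentive compatibility* (BIC). Since SP implies BIC, a lower bound for BIC addresses both questions.

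**Our Contribution.** We determine the best ratio of randomized BIC mechanisms for large $n$, in the worst case over independent priors with expected optimum at least $1$.

| Range of $x$ | Lower bound (BIC and SP) | Upper bound |
|---|---|---|
| $[24/n^2,\ 1/2]$ | $1+\Omega(xn)$ | $1+16xn$ (SP, polynomial time) |
| $[1/2,\ \sqrt n]$ | $\Omega\big(n/(x\log n)\big)$ | $O\big((n/x)\log^6 n\big)$ (BIC) |
| $[\sqrt n,\ \infty)$ | $\Omega(\sqrt n/\log n)$ | $O(\sqrt n\log^6 n)$ (BIC) |

Thus the SP range extends at vanishing loss exactly as long as $x=o(1/n)$. The ratio then grows to about $n$ at constant $x$, and afterwards decreases. It stops decreasing at $x=\sqrt n$: however strongly agents dislike their enemies, a factor of about $\sqrt n$ remains.

By the revelation principle, the lower bounds apply to every Bayes–Nash equilibrium of every mechanism, including the optimal NOM mechanisms above. Two of our constructions let an agent with mild dislikes imitate one with strong dislikes, an idea used on a constant-size instance by Flammini, Monaco, and Zhang (2017). The $\sqrt n$ bound has a different cause. Only a few agents value a large coalition highly, and the mechanism cannot separate them from the many who value it slightly.

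For the matching upper bound, we replace declarations by *surrogate* types distributed according to the prior. This idea is due to Hartline and Lucier (2010), Hartline, Kleinberg, and Malekian (2011), and Bei and Huang (2011), whose reductions use payments. We instead assign surrogates by quantity rationing, in the spirit of Drèze (1975). Related devices without money are the pseudo-markets of Hylland and Zeckhauser (1979) and the quotas of Jackson and Sonnenschein (2007). Our BIC mechanisms depend on the prior, and we do not bound their running time.

## 2 Notation and Preliminaries

### 2.1 Hedonic Games

Let $\mathcal N=\{1,\dots,n\}$ be the set of agents and let $x>0$. The *type* of agent $i$ is a vector $w_i\in\mathcal D_i=\{-x,0,1\}^{\mathcal N\setminus\{i\}}$. If $w_{ij}=1$, we say that $i$ *likes* $j$ and that the arc $(i,j)$ is *positive*. If $w_{ij}=-x$, then $i$ *dislikes* $j$ and the arc is *negative*.

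An outcome is a partition $\pi$ of $\mathcal N$, and $\pi(i)$ is the coalition of $i$. Her utility is $u_i(\pi)=\sum_{j\in\pi(i)\setminus\{i\}}w_{ij}$. An arc or a pair is *internal* if its two agents are in the same coalition, and *cut* otherwise.

### 2.2 Strategyproofness and Bayesian Incentive Compatibility

A *mechanism* $\mathcal M$ maps declarations $\mathbf d\in\prod_i\mathcal D_i$ to a random partition. A *prior* is a product distribution $\mu=\mu_1\times\dots\times\mu_n$ over types, known to the designer and the agents.

**Definition 1 (SP).** $\mathcal M$ is *strategyproof* if, for every $i$, $w_i$, and $\mathbf d_{-i}$, declaring $w_i$ maximizes the expected utility of an agent $i$ of type $w_i$.

**Definition 2 (BIC).** $\mathcal M$ is *Bayesian incentive compatible* for $\mu$ if, for every $i$ and every $w_i$ in the support of $\mu_i$, declaring $w_i$ maximizes her expected utility when $\mathbf d_{-i}$ is drawn from $\mu_{-i}$.

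### 2.3 Optimal and Approximate Solutions

Let $\mathsf{SW}(\pi)=\sum_i u_i(\pi)$ and $\mathsf{opt}=\max_\pi\mathsf{SW}(\pi)$. We write $\mathsf{opt}(\mu)$ for the expected optimum, and $\mathsf{SW}(\mathcal M,\mu)$ for the expected welfare of $\mathcal M$ under truthful declarations. Define

$$\rho_{\rm B}(n,x)=\sup_{\mu:\ \mathsf{opt}(\mu)\ge1}\ \ \inf_{\mathcal M\text{ BIC for }\mu}\ \frac{\mathsf{opt}(\mu)}{\mathsf{SW}(\mathcal M,\mu)},$$

where a non-positive denominator gives an infinite ratio.

Let $\rho_{\rm SP}(n,x)$ be the infimum of the $\rho$ for which some SP mechanism has expected welfare at least $\mathsf{opt}/\rho$ on every instance. An SP mechanism is BIC for every prior, so $\rho_{\rm B}\le\rho_{\rm SP}$. All constants in asymptotic notation are independent of $n$ and $x$.

## 3 Negative Results for BIC Mechanisms

**Theorem 1.** *For all sufficiently large $n$:*

- *if $x\in[24/n^2,1/2]$, then $\rho_{\rm B}(n,x)\ge1+\Omega(xn)$;*
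- *if $x\ge1/2$, then $\rho_{\rm B}(n,x)=\Omega\big((n/x+\sqrt n)/\log n\big)$.*

*The same bounds hold for $\rho_{\rm SP}(n,x)$.*

We prove the theorem one range at a time. In each construction, unspecified scores are $0$, all random choices are independent, and $\mathcal M$ is an arbitrary BIC mechanism. Each prior satisfies $\mathsf{opt}(\mu)\ge1$ for large $n$.

### 3.1 Preliminary Results

**Observation 1.** *$\rho_{\rm B}(n,x)$ is non-decreasing in $n$.*

Indeed, add agents who always give and receive score $0$. Deleting them from the outcome of a BIC mechanism gives a BIC mechanism for the original prior, with the same welfare.

The next lemma is a standard exponential-moment bound, proved in Appendix A. Set $\Lambda=n\ln n$.

**Lemma 1.** *Let $\Gamma$ be a set of arcs, each marked independently with probability $p$. Let $\pi$ be a random partition, which may depend on the marks. Let $N$ count the internal arcs of $\Gamma$, and let $X$ count the marked ones among them. Then*

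$$\tfrac p2\,\mathbb E N-\Lambda\ \le\ \mathbb E X\ \le\ 2p\,\mathbb E N+\Lambda .$$

### 3.2 Case $x\in[24/n^2,1/n]$: The ratio is at least $1+xn/192$

Set $h=\lfloor n/2\rfloor$, $s=\lceil2/(xh)\rceil$, $k=\lfloor xn^2/24\rfloor$, and $\kappa=xsh$. Since $h\ge n/3$ and $xn\le1$, we have $s+1\le8/(xn)$. Hence

$$k(s+1)\le \frac n3,\qquad 6k\le h,\qquad xks\le\frac12,\qquad xh\le1,\qquad 2\le\kappa\le3 .$$

The agents include a center $c$, a set $H$ of $h$ agents, and $k$ *leaders* with $s$ *followers* each. Reserve six agents of $H$ for each leader, using disjoint sets. The scores are as follows:

- every agent of $H$ likes $c$;
- every follower likes her leader and dislikes all of $H$;
- with probability $1/2$, a leader is *modest* and likes only $c$; otherwise she is *eager* and likes $c$ and her six reserved agents.

Define the *cost* of a partition as the number of cut positive arcs plus $x$ times the number of internal negative arcs. The welfare is the total number of positive arcs minus the cost.

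As a benchmark, group $c$, $H$, and the eager leaders with their followers. Give each modest leader a separate coalition with her followers. This costs $\kappa$ per eager leader and $1$ per modest leader.

Now take any partition $\pi$. Let $r$ count the leaders in $\pi(c)$, and let $e$ count the eager leaders outside it. Let $a=|H\setminus\pi(c)|$, and let $b$ count the followers separated from their leader.

At least $rsh-aks-bh$ negative arcs are internal, at a cost of at least $\kappa r-a/2-b$. Among the positive arcs entering $c$ or a leader, $a+b+k-r$ are cut. Among those from leaders to $H$, at least $\max\{0,6e-a\}\ge3e-a/2$ are cut. The total cost is therefore at least

$$\kappa r+(k-r)+3e .$$

Since $2\le\kappa\le3$, this exceeds the benchmark by at least $1$ for each modest leader in $\pi(c)$, and by at least $1$ for each eager leader outside it.

The expected utility of a modest leader is her probability of being with $c$. By BIC, this probability is at least what it would be if she were eager. Each leader thus causes one of the two losses with probability at least $1/2$, and

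$$\mathsf{opt}(\mu)-\mathsf{SW}(\mathcal M,\mu)\ge k/2\ge xn^2/96 .$$

Finally, $h\le\mathsf{opt}(\mu)\le h+ks+7k\le2n$. The ratio is at least $1+xn/192$.

### 3.3 Case $x\in[1/n,1/2]$: The ratio is $1+\Omega(xn)$

If $xn\le16$, apply the previous case to $\lfloor1/x\rfloor$ agents. By Observation 1, the ratio is at least $1+1/384$, which suffices.

Suppose $xn>16$. A center $c$ likes everybody. With probability $1/2$, each other agent is *mild* and dislikes only $c$. Otherwise she is *harsh* and dislikes everybody. Grouping $c$ with the mild agents gives

$$\mathsf{opt}(\mu)\ge(1-x)(n-1)/2\ge n/8 .$$

Let $Y_m$ and $Y_h$ count the mild and harsh agents that $\mathcal M$ places with $c$. A mild agent wants only to avoid $c$, and she can declare the harsh type. Hence BIC gives $\mathbb EY_m\le\mathbb EY_h$. Coalitions without $c$ have non-positive welfare, so

$$\mathsf{SW}(\mathcal M,\mu)\le\mathbb E\big[(1-x)(Y_m+Y_h)-xY_h(Y_h-1)\big]\le\mathbb E\big[2Y_h-xY_h^2\big]\le\frac1x .$$

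The ratio is at least $xn/8\ge1+xn/16$.

### 3.4 Case $x\in[1/2,\sqrt n]$: The ratio is $\Omega(n/(x\log n))$

Take disjoint sets $A$ and $B$ of $a=\lfloor n/2\rfloor$ agents each. Set $p=1/12$ and $\delta=1/(24x)$.

- Each agent of $A$ likes each agent of $B$ with probability $p$.
- With probability $1/2$, an agent of $B$ is *harsh* and dislikes all of $A$. Otherwise she is *mild* and dislikes each agent of $A$ with probability $\delta$.

Grouping $A$ with the mild agents gives $\mathsf{opt}(\mu)\ge\frac{a^2}2(p-x\delta)=a^2/48$.

In the outcome of $\mathcal M$, let $N_h$ and $N_m$ count the internal $A$–$B$ pairs whose agent in $B$ is harsh and mild, respectively. Let $F$ count the internal positive arcs, and let $V$ count the internal negative arcs leaving mild agents.

Let $r_{ij}$ be the probability that $j\in B$ is placed with $i\in A$ when she declares the harsh type. By BIC, if $j$ is mild and dislikes the set $S$, then in expectation she meets at most $\sum_{i\in S}r_{ij}$ agents of $S$. Averaging over $S$ and summing over $j$ gives

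$$\mathbb EV\le\frac\delta2\sum_{i,j}r_{ij}=\delta\,\mathbb EN_h .$$

Lemma 1, applied conditionally on the set of mild agents, gives $\mathbb EV\ge\frac\delta2\mathbb EN_m-\Lambda$. Thus $\mathbb EN_m\le2\,\mathbb EN_h+2\Lambda/\delta$. Applying Lemma 1 to the positive arcs, we obtain

$$\mathbb EF\le2p\,\mathbb E[N_h+N_m]+\Lambda\le\tfrac12\mathbb EN_h+(8x+1)\Lambda .$$

Since $x\ge1/2$, it follows that $\mathsf{SW}(\mathcal M,\mu)\le\mathbb E[F-xN_h]\le10x\Lambda$. The ratio is at least $a^2/(480x\Lambda)$.

### 3.5 Case $x\ge\sqrt n$: The ratio is $\Omega(\sqrt n/\log n)$

Take $A$ and $B$ as before. Set $q=1/(5\sqrt n)$ and $\delta=24q$. For $n\ge100$, we have $\delta\le1/2$ and $aq\delta\le1/2$.

- With probability $q$, an agent of $A$ is *eager* and likes all of $B$. Otherwise she is *modest* and likes each agent of $B$ with probability $q$.
- Each agent of $B$ dislikes each agent of $A$ with probability $\delta$.

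The agents of $A$ dislike nobody. The mechanism therefore cannot deter a false claim of eagerness by threatening an unpleasant coalition.

Group the eager agents with the agents of $B$ who dislike none of them. This gives

$$\mathsf{opt}(\mu)\ge a^2q(1-\delta)(1-q\delta)^{a-1}\ge a^2q/4=\Omega(n^{3/2}).$$

In the outcome of $\mathcal M$, let $F_e$ and $F_m$ count the internal positive arcs leaving eager and modest agents. Let $N$ count the internal $A$–$B$ pairs, and let $V$ count the internal negative arcs.

Let $r_{ij}$ be the probability that $i\in A$ is placed with $j\in B$ when she declares the eager type. Then $\mathbb EF_e=q\sum_{i,j}r_{ij}$. By BIC, a modest agent $i$ who likes the set $S$ has expected utility at least $\sum_{j\in S}r_{ij}$. Averaging over $S$ gives

$$\mathbb EF_m\ge(1-q)\,q\sum_{i,j}r_{ij}\ge\tfrac12\mathbb EF_e .$$

Lemma 1, applied conditionally on the set of modest agents, gives $\mathbb EF_m\le2q\,\mathbb EN+\Lambda$. Applied to the negative arcs, it gives $\mathbb EN\le2(\mathbb EV+\Lambda)/\delta$. Hence

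$$\mathsf{SW}(\mathcal M,\mu)\le3\,\mathbb EF_m-x\,\mathbb EV\le\left(\tfrac12-x\right)\mathbb EV+\tfrac72\Lambda\le\tfrac72\Lambda .$$

The ratio is $\Omega(\sqrt n/\log n)$, which completes the proof of Theorem 1. ∎

## 4 An Approximate SP Mechanism

For very small $x$, returning the weakly connected components of the positive arcs is SP (Flammini, Kodric, and Varricchio, 2022; Ferraioli, Fomenko, and Varricchio, 2025). The first of these works also uses random splitting at $x=1/n$. Adapting the size of the parts to $x$ matches Theorem 1.

**Mechanism $\mathcal M_1$.** Let $s=\min\{n,\,1+\lfloor1/(2x)\rfloor\}$. Split the agents uniformly at random into $\lfloor n/s\rfloor$ blocks of size $s$ and possibly one smaller block. In each block, return the weakly connected components of the declared positive arcs.

**Theorem 2.** *For $x\le1/2$, $\mathcal M_1$ is SP, runs in polynomial time, and has ratio at most $1+16xn$.*

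*Proof.* The running time is clear. Note that $x(s-1)\le1/2$.

(SP) Fix the blocks and the declarations of all agents but $i$. Without the arcs leaving $i$, her block splits into components. She receives her own component and every other one in which she declares that she likes someone. A component containing someone she truly likes is worth at least $1-x(s-1)>0$ to her. Any other is worth at most $0$. Thus the truth is optimal.

(Approximation) A component with $c$ agents has $p\ge c-1$ positive arcs, and so at most $(c-1)^2\le(s-1)p$ negative arcs. Its welfare is at least $(1-x(s-1))p\ge p/2$. Moreover, $\mathsf{opt}$ is at most the total number of positive arcs.

If $s=n$, the ratio is at most $1/(1-x(n-1))\le1+2xn$. Otherwise $s-1\ge1/(4x)$, and the blocks of size $s$ cover at least half of the agents. Each arc then lies within a block with probability at least $(s-1)/(2n)\ge1/(8xn)$, and the ratio is at most $16xn$. ∎

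For $x$ near $1$, the following elementary bound suffices.

**Observation 2.** *For every $x$, $\rho_{\rm SP}(n,x)\le n$.*

To see this, draw $\lfloor n/2\rfloor$ disjoint pairs uniformly at random. Keep a pair $\{i,j\}$ together exactly when $d_{ij}+d_{ji}>0$, and leave all other agents alone. The decision is monotone in $d_{ij}$, and an agent who is not indifferent already declares the extreme value she prefers. Each pair is drawn with probability at least $1/n$, while $\mathsf{opt}\le\sum_{i<j}\max\{0,w_{ij}+w_{ji}\}$.

## 5 Approximate BIC Mechanisms

**Theorem 3.** *For all sufficiently large $n$ and all $x\ge1/2$,*

$$\rho_{\rm B}(n,x)=O\big((n/x+\sqrt n)\log^6n\big).$$

By Observation 2, we may assume $x\ge2$. Fix a prior $\mu$ with $\mathsf{opt}(\mu)\ge1$. We first show how to assign surrogates without money. We then isolate a well-behaved part of the optimum, and finally recover its welfare in two separate cases.

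### 5.1 Preliminary Results

Fix a set $J$ of *rationed* agents. For each $i\in J$, fix a subset $S_i$ of the support of $\mu_i$, whose elements we call *slots*. Fix also a *capacity* $\varepsilon_i\in(0,1]$ and a *budget* $b_i\in(0,1]$.

A *rule* receives a profile $\tau$ of types, called surrogates, and a set of *present* agents. It returns a random partition in which every absent agent is alone.

Given numbers $\varphi_i(t)\in[0,1]$ for $i\in J$ and $t\in S_i$, the experiment $\mathcal E(\varphi)$ is as follows:

1. Draw $\tau$ from $\mu$.
2. Independently, make each $i\in J$ present with probability $\varphi_i(\tau_i)$, taken to be $0$ if $\tau_i\notin S_i$. Agents outside $J$ are always present.
3. Apply the rule.

Let $U_i(w,t;\varphi)$ be the expected utility of $i$ in this experiment, computed with scores $w$, when we set $\tau_i=t$ and make her present. It is continuous in $\varphi$. A slot $t$ is *safe* if $U_i(t,t;\varphi)\ge0$ for every $\varphi$.

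**Lemma 2 (Rationing).** *For every rule, there are a vector $\varphi$ and a mechanism of the following form. It sets $\tau_i=d_i$ for $i\notin J$. For each $i\in J$ independently, it draws her surrogate and presence from a distribution depending only on $d_i$. It then applies the rule. Moreover:*

1. *Under truthful declarations, the surrogates, the present agents, and the outcome are distributed as in $\mathcal E(\varphi)$. Also, $\varphi_i(t)\le\varepsilon_i$ and $\sum_{t\in S_i}\mu_i(t)\varphi_i(t)\le b_i$.*
2. *For every type of every $i\in J$, the truth is a best response and gives non-negative expected utility.*
3. *If $t\in S_i$ and $\varphi_i(t)<\varepsilon_i$, then an agent $i$ of true type $t$ has expected utility at least $b_iU_i(t,t;\varphi)$. If $t$ is also safe, she is present with probability $b_i$.*

We call a slot *open* if $\varphi_i(t)<\varepsilon_i$, and *full* otherwise.

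*Proof.* For $i\in J$ and $t\in S_i$, introduce a *cap* $z_i(t)\in[0,b_i]$ and *demands* $s_i(w,t)\in[0,1]$ for all $w\in\mathcal D_i$. Set

$$y_i(t)=\sum_w\mu_i(w)s_i(w,t),\qquad\varphi_i(t)=\min\{1,\ y_i(t)/\mu_i(t)\}.$$

The *menu* of $i$ consists of the vectors $\sigma$ with $0\le\sigma(t)\le z_i(t)$ and $\sum_t\sigma(t)\le b_i$. Consider the following correspondence on caps and demands.

- Replace $z_i(t)$ by any $z\in[0,b_i]$ maximizing $z\,(\varepsilon_i\mu_i(t)-y_i(t))$.
- Replace $s_i(w,\cdot)$ by any $\sigma$ maximizing $\sum_t\sigma(t)U_i(w,t;\varphi)$ over the menu. If $w$ is a safe slot, allow only those maximizers with $\sum_t\sigma(t)\ge z_i(w)$.

Such a maximizer exists. If a maximizer has total less than $z_i(w)$, raise $\sigma(w)$ until the total equals $z_i(w)$. The vector stays in the menu, and its value does not decrease because $w$ is safe.

The correspondence thus has non-empty convex values. Its graph is closed, because the menus and objectives vary continuously and the extra constraint is closed. By Kakutani's theorem, it has a fixed point.

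At this point, $y_i(t)>\varepsilon_i\mu_i(t)$ would force $z_i(t)=0$ and hence $y_i(t)=0$, a contradiction. So $\varphi_i(t)=y_i(t)/\mu_i(t)\le\varepsilon_i$. If the inequality is strict, then $z_i(t)=b_i$.

When $i\in J$ declares $w$, the mechanism makes her present with surrogate $t$ with probability $s_i(w,t)$. Otherwise she is absent, and her surrogate is drawn with probabilities proportional to $\mu_i(t)-y_i(t)$, where $y_i=0$ outside $S_i$. If all these numbers vanish, any surrogate may be used.

Under truthful declarations, she is present with surrogate $t$ with probability $y_i(t)$, and absent with surrogate $t$ with probability $\mu_i(t)-y_i(t)$. These draws are independent across agents, and $\sum_ty_i(t)\le b_i$. This proves (1).

An agent of type $w$ who declares $w'$ therefore obtains $\sum_ts_i(w',t)U_i(w,t;\varphi)$. Both $s_i(w',\cdot)$ and the zero vector are in her menu, which proves (2).

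If $t$ is open, her menu contains the vector with all of $b_i$ on $t$. If $t$ is also safe, the extra constraint makes type $t$ use her whole budget. This proves (3). ∎

Set $\ell=\lceil5\log_2n\rceil+2$. The next lemma is proved in Appendix A.

**Lemma 3.** *For each $i$ in some set of agents, let $f_i$ map the support of $\mu_i$ to $[0,n]$. Suppose that $F=\sum_i\mathbb Ef_i\ge n^{-3}$. Then there is $\theta>0$ such that the sets $S_i=\{t:\theta\le f_i(t)<2\theta\}$ satisfy $\theta\sum_i\mu_i(S_i)\ge F/(4\ell)$.*

### 5.2 Choosing the Slots

For each profile $\tau$, fix an optimal partition $\pi^*(\tau)$. Let $P$ be its set of internal arcs $(i,j)$ with $\tau_{ij}=1$ and $\tau_{ji}\ge0$. A *conflict* is an internal pair with a negative score in at least one direction. Let $\mathcal C$ be the set of conflicts, and let $e_i$ count those containing $i$.

Each conflict contributes at most $1-x\le-x/2$ to the welfare. Hence $0\le\mathsf{opt}\le|P|-\frac x2|\mathcal C|$. With $\tau$ drawn from $\mu$, we get

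$$x|\mathcal C|\le2|P|,\qquad m:=\mathbb E|P|\ge\mathsf{opt}(\mu)\ge1. \tag{1}$$

By considering a random split, we can fix a partition $\mathcal N=A\cup B$ with $\mathbb E|P\cap(A\times B)|\ge m/4$.

**Slots of $A$.** For $i\in A$, let $f_i(t)$ be the expected number of arcs of $P$ from $i$ to $B$, given $\tau_i=t$. Lemma 3 provides $\theta$ and sets $S_i$ such that

$$\theta T\ge\frac m{16\ell},\qquad\text{where }T=\sum_{i\in A}\mu_i(S_i)\le n. \tag{2}$$

Let $Q$ consist of the arcs $(i,j)\in P\cap(A\times B)$ with $\tau_i\in S_i$. Then $\mathbb E|Q|\ge\theta T$.

Let $X$ count the agents $i\in A$ with $\tau_i\in S_i$, and set $K=6\max\{T,\sqrt n\}$. The variable $X$ is a sum of independent indicators and $K\ge6\,\mathbb EX$. The Chernoff bound therefore gives $\Pr[X\ge K]\le2^{-K}\le n^{-3}$ (Mitzenmacher and Upfal, 2005, Theorem 4.4). Since $X|P|\le n^3$,

$$\mathbb E\big[X|P|\big]\le Km+1\le2Km. \tag{3}$$

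**Cells.** Set

$$L=\begin{cases}\lceil256\ell K\rceil&\text{if }T<\sqrt n,\\ \lceil256\ell K/x\rceil&\text{if }T\ge\sqrt n.\end{cases}$$

Give each agent one of $L$ colors, uniformly and independently. A *cell* is the set of agents of one color in one coalition of $\pi^*(\tau)$. An agent of $B$ is *clean* if she has no conflict within her cell.

Let $R$ consist of the arcs $(i,j)\in Q$ that lie within a cell and have $j$ clean. If $T<\sqrt n$, we also require that no other arc of $Q$ entering $j$ lies within that cell.

**Lemma 4.** $\mathbb E|R|\ge\theta T/(2L)$.

*Proof.* Fix $\tau$, and let $\beta_j\le X$ count the arcs of $Q$ entering $j$. The endpoints of an arc $(i,j)\in Q$ are not in conflict, and they share a color with probability $1/L$. Given this, each other agent has that color with probability $1/L$.

By the union bound, the arc is in $R$ with probability at least $\frac1L(1-g_j/L)$. Here $g_j=e_j$ if $T\ge\sqrt n$, and $g_j=e_j+\beta_j$ otherwise. By (1),

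$$\sum_j\beta_je_j\le2X|\mathcal C|\le\frac{4X|P|}x,\qquad\sum_j\beta_j^2\le X|P| .$$

By (3) and $x\ge2$, the quantity $\frac1L\mathbb E\sum_j\beta_jg_j$ is at most $8Km/(xL)$ if $T\ge\sqrt n$, and at most $6Km/L$ otherwise. In both cases it is at most $m/(32\ell)\le\theta T/2$. Hence $\mathbb E|R|\ge\frac1L(\theta T-\theta T/2)$. ∎

**Slots of $B$.** For $j\in B$, let $f_j(t)$ be the expected number of arcs of $R$ entering $j$, given $\tau_j=t$. Since $L=O(n\ell)$, Lemma 4 and (2) give $\mathbb E|R|\ge n^{-3}$ for large $n$. Lemma 3 then provides $\eta$ and sets $S_j$, on which $f_j\ge\eta$, such that

$$\eta\sum_{j\in B}\mu_j(S_j)\ge\frac{\theta T}{8\ell L}. \tag{4}$$

Both mechanisms below ration the agents of $B$ with these slots and with $\varepsilon_j=b_j=1$. Let $R'$ consist of the arcs of $R$ that enter a present agent.

**Lemma 5.** *If all slots of $B$ are safe, then the mechanism of Lemma 2 satisfies*

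$$\mathbb E|R'|\ge Z:=\frac{\theta T}{16\ell L}.$$

*Proof.* The expected number of present agents of $B$ is $Y=\sum_{j\in B}\sum_{t\in S_j}\mu_j(t)\varphi_j(t)$. The full slots have total prior mass at most $Y$, because $\varphi_j=1$ on them. So do the open slots, because an agent whose true type is an open slot is always present, by Lemma 2(3). Thus $Y\ge\frac12\sum_j\mu_j(S_j)$.

Given $\tau_j$, the presence of $j$ is independent of the other surrogates and the colors. Therefore, by (4),

$$\mathbb E|R'|=\sum_{j\in B}\sum_{t\in S_j}\mu_j(t)\varphi_j(t)f_j(t)\ge\eta Y\ge Z.\qquad∎$$

### 5.3 Case $T<\sqrt n$: There is a BIC mechanism with ratio $O(\sqrt n\log^3n)$

**Mechanism $\mathcal M_2$.** Apply Lemma 2 with $J=B$ to the following rule, which processes the agents of $A$ in a fixed order. At the turn of $i$, call a set of present, unassigned agents of $B$ *admissible* if, according to $\tau$, none of them dislikes $i$ or another member of the set. Agent $i$ forms a coalition with a largest admissible set consisting of agents she likes according to $\tau_i$. Agents left unassigned remain alone.

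(BIC) No agent of $B$ is placed with someone her surrogate dislikes, so her slots are safe. Her incentives follow from Lemma 2(2).

For $i\in A$, the admissible sets do not depend on her declaration, and subsets of admissible sets are admissible. The truth therefore gives her the largest attainable number of agents she likes, and nobody else.

(Approximation) Let $D$ count the assigned agents of $B$. The total utility of $A$ is $D$, and the agents of $B$ have non-negative expected utility. Hence $\mathsf{SW}(\mathcal M_2,\mu)\ge\mathbb ED$.

Draw the colors for the analysis only. Since $T<\sqrt n$, the arcs of $R'$ enter distinct agents, so at most $D$ of them enter assigned agents. Now consider the arcs of $R'$ from a fixed $i$ to agents who are never assigned. These agents are present, clean, and in the cell of $i$, so they formed a feasible choice at her turn. They are thus no more numerous than the set she chose.

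Summing over $i$ gives $|R'|\le2D$. By Lemma 5, (2), and $L=O(\ell\sqrt n)$,

$$\mathsf{SW}(\mathcal M_2,\mu)\ge\frac Z2=\Omega\!\left(\frac m{\ell^3\sqrt n}\right).$$

### 5.4 Case $T\ge\sqrt n$: There is a BIC mechanism with ratio $O((n/x+\sqrt n)\log^6n)$

**Mechanism $\mathcal M_3$.** Apply Lemma 2 with $J=\mathcal N$. Each $i\in A$ has the slots $S_i$, and capacity and budget

$$\varepsilon=\frac1{4096\,\ell^2},\qquad b=\frac{\varepsilon T}{128\,\ell n}.$$

The rule computes $\pi^*(\tau)$ and draws the colors. In each cell, it groups the present agents of $A$ with the present clean agents of $B$. All other agents remain alone.

(BIC) This follows from Lemma 2(2).

(Approximation) Only clean agents of $B$ join a coalition, so the slots of $B$ are safe. For $i\in A$ and $t\in S_i$, let $r_i(t)$ be the expected number of arcs of $R'$ leaving $i$, given $\tau_i=t$. Below, sums range over these pairs $(i,t)$. By Lemma 5 and the choice of $S_i$,

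$$\sum\mu_i(t)r_i(t)\ge Z,\qquad r_i(t)\le\frac{f_i(t)}L<\frac{2\theta}L .$$

When $i$ is present, every arc of $R'$ leaving her is internal. An agent in conflict with $i$ can join her only if that agent belongs to $A$, has the same color, and is present. Given $\tau$, this has probability at most $\varepsilon/L$. Hence

$$U_i(t,t;\varphi)\ge r_i(t)-\frac{x\varepsilon}L\,\mathbb E[e_i\mid\tau_i=t].$$

By (1) and (2), the subtracted terms, weighted by $\mu_i(t)$, sum to at most

$$\frac{2x\varepsilon}L\,\mathbb E|\mathcal C|\le\frac{4\varepsilon m}L\le\frac{64\varepsilon\ell\,\theta T}L=\frac Z4 .$$

By Lemma 2(1), the full slots of $A$ have total prior mass at most $nb/\varepsilon=T/(128\ell)$. They contribute at most $\frac T{128\ell}\cdot\frac{2\theta}L=\frac Z4$ to $\sum\mu_i(t)r_i(t)$. Consequently,

$$\sum_{\text{open slots of }A}\mu_i(t)\,U_i(t,t;\varphi)\ge\frac Z2 .$$

By Lemma 2(3), the corresponding true types contribute at least $bZ/2$ to the expected welfare. All other types have non-negative expected utility. Using (2),

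$$\mathsf{SW}(\mathcal M_3,\mu)\ge\frac{bZ}2=\Omega\!\left(\frac m{\ell^5}\cdot\frac T{nL}\right).$$

Finally, $K=6T$, so $L\le1+1536\ell T/x$ and $nL/T\le\sqrt n+1536\ell n/x$. Since $m\ge\mathsf{opt}(\mu)$, this case and the previous one prove Theorem 3. ∎

## 6 Conclusions and Future Work

For general duplex scores, the optimality of NOM mechanisms depends heavily on how agents evaluate a lie. If they take expectations under an independent prior with expected optimum at least $1$, the best ratio is $1+\Theta(xn)$ for $24/n^2\le x\le1/2$. For larger $x$, it is $n/x+\sqrt n$ up to polylogarithmic factors.

Several questions remain. For $x\ge1/2$, our results place $\rho_{\rm SP}$ only between $\Omega((n/x+\sqrt n)/\log n)$ and $n$, so we do not know whether SP is polynomially more costly than BIC for large $x$. We have not optimized the logarithmic factors, and Theorem 3 does not cover priors with expected optimum below $1$. Finally, Lemma 2 does not use additivity, and it may be useful for other classes of hedonic games.

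## A Missing Proofs

*Proof of Lemma 1.* For a fixed partition $\sigma$, the count $X(\sigma)$ is binomial with parameters $N(\sigma)$ and $p$. Since $e-1\le2$ and $1-1/e\ge1/2$,

$$\mathbb E\,e^{X(\sigma)-2pN(\sigma)}\le1,\qquad\mathbb E\,e^{pN(\sigma)/2-X(\sigma)}\le1 .$$

Let $W(\sigma)$ be either exponent. There are at most $n^n$ partitions, so Jensen's inequality gives

$$\mathbb E\,W(\pi)\le\ln\mathbb E\,e^{W(\pi)}\le\ln\sum_\sigma\mathbb E\,e^{W(\sigma)}\le\Lambda .$$

The two choices of $W$ give the two inequalities. ∎

*Proof of Lemma 3.* Values below $\theta_0=F/(2n)$ contribute at most $F/2$. Since $n/\theta_0\le2n^5<2^\ell$, every other value lies in an interval $[2^r\theta_0,2^{r+1}\theta_0)$ with $0\le r<\ell$. One such interval $[\theta,2\theta)$ contributes at least $F/(2\ell)$, and its contribution is at most $2\theta\sum_i\mu_i(S_i)$. ∎
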